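# When Does No-Regret Imply Convergence in Opinion Formation Games with Random Payoffs?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the opinion formation game of Fotakis, Kandiros, Kontonis and Skoulakis, every agent hears one random neighbor per round. They proved that fictitious play has no regret and reaches the equilibrium, at a rate whose form changes when the agents' self-confidence crosses $1/2$. We ask on which networks the absence of regret is enough, by itself, for convergence.

Let $\lambda$ be the spectral radius of the influence matrix. We show that, outside degenerate instances, all no-regret dynamics converge in time average if and only if $\lambda\le 1/2$. For every $\lambda$ we find the exact worst-case distance between the long-run average opinions and the equilibrium.

The failure needs no coordination and no knowledge of the network. Suppose that each agent fits a straight line, instead of a constant, to what she has heard. This rule has logarithmic regret even against opinions that move linearly in time. Yet it converges almost surely if $\lambda<3/4$, and almost surely fails to converge otherwise. Every number in $(1/2,1)$ is the exact threshold of a similar rule. As a consequence, the price of total anarchy jumps from at most $9/8$ to infinity as $\lambda$ crosses $1/2$. Finally, if the fictitious players form a vertex cover, the dynamics converges on every network, whichever no-regret algorithms the other agents use.

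## 1 Introduction

### 1.1 Opinion Formation Games with Random Payoffs

The following game was introduced in [FKKS18]. It is a limited-information version of the game that Bindel, Kleinberg and Oren [BKO11] built on the Friedkin–Johnsen model [FJ90].

**Definition 1.** *An instance $I=(G,s,a)$ consists of a connected undirected graph $G(V,E)$ on $n\ge2$ agents, intrinsic opinions $s_i\in[0,1]$ and self-confidences $a_i\in(0,1)$. In round $t\geq 1$, agent $i$ expresses $x_i(t)\in[0,1]$. She then hears the opinion of an independent, uniformly random neighbor $W_i^t\in N_i$ and pays $C_i^t(x_i(t))$, where*
$$C_i^t(x)=(1-a_i)\big(x-x_{W_i^t}(t)\big)^2+a_i(x-s_i)^2 .$$

The *influence matrix* has entries $B_{ij}=(1-a_i)/|N_i|$ for $j\in N_i$, and $0$ elsewhere. The unique equilibrium solves $x_i^*=(Bx^*)_i+a_is_i$. Let $\lambda$ be the spectral radius of $B$ and let $\rho=\min_i a_i$. Then $\lambda\le1-\rho$, with equality when all $a_i$ are equal.

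We call $I$ *nondegenerate* if some agent has two neighbors with different equilibrium opinions, so that the meetings still matter at equilibrium. For $n\ge3$ this holds for all $s$ outside a proper linear subspace, since $s\mapsto x^*$ is linear and invertible.

### 1.2 No-Regret as a Behavioral Assumption

It is shown in [FKKS18] that fictitious play has regret $O(\log t)$ and expected error $\widetilde O(t^{-\min(1/2,\rho)})$. The regret bound is the reason offered for why selfish agents would adopt the rule. But the same reason supports every other no-regret algorithm, and different agents may choose different ones.

**Question.** *On which networks do all no-regret dynamics lead to $x^*$? On the others, how far from $x^*$ can the agents stay, and can this happen under a rule as simple as fictitious play?*

### 1.3 Our Results and Techniques

Write $\bar x(T)=\frac1T\sum_{t\le T}x(t)$. We use the norm $\|u\|^2=\sum_i\pi_iu_i^2$, where $\pi$ is the probability vector with $\pi_i\propto|N_i|/(1-a_i)$. Some averaging over time is unavoidable, because a no-regret agent may do anything on a sparse set of rounds. Define
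$$\Delta(\lambda)=\begin{cases}0,&\lambda\le\frac12,\\[2pt] \dfrac{\sqrt{2\lambda-1}}{2(1-\lambda)},&\frac12\le\lambda\le2-\sqrt2,\\[8pt] \dfrac{2\lambda-1}{\lambda^2},&2-\sqrt2\le\lambda<1.\end{cases}$$

**Theorem 1.** *Let the agents use arbitrary algorithms with regret at most $R(T)=o(T)$.*

*(a) If $\lambda<1/2$, then $\frac1T\sum_{t\le T}\mathbf E\|x(t)-x^*\|^2\le \frac{R(T)}{(1-2\lambda)T}$.*

*(b) If $\lambda\le1/2$, then $\mathbf E\|\bar x(T)-x^*\|^2\le\big(1+2\sqrt{R(T)}\big)^2/T$.*

*(c) For every $\lambda$, almost surely $\limsup_T\|\bar x(T)-x^*\|\le\Delta(\lambda)$.*

*Moreover, for every graph and every $\lambda\in[1/2,1)$, equality holds in (c) for some $s$, $a$ and some algorithm with regret $O(\log T)$.*

For example, agents who all have intrinsic opinion $0$ and self-confidence $1/4$ can express the opinion $1$ in $8/9$ of the rounds without regret.

The agents in that example follow a common script. Our main result shows that no script is needed to lose convergence, anywhere above the threshold. Fictitious play expresses the constant opinion that is best in hindsight. Algorithm 1 also allows a trend, and for $m=1$ it is ordinary linear extrapolation.

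---

**Algorithm 1** Trend Play with exponent $m>0$

1. In rounds $1$ and $2$, agent $i$ expresses arbitrary opinions.
2. After round $t\ge2$, she computes $(b,c)=\operatorname{argmin}_{b,c\in\mathbf R}\sum_{\tau\le t}C_i^\tau(b+c\tau^m)$.
3. In round $t+1$, she expresses the point of $[0,1]$ closest to $b+c(t+1)^m$.

---

Trend play has regret $O(\log T)$ against all paths $b+ct^m$, and in particular against all fixed opinions (Section 4). This stronger individual guarantee can destroy convergence.

**Theorem 2.** *Let all agents use trend play with exponent $m$, and let $\lambda_m=\frac{m+2}{2m+2}$.*

*(a) If $\lambda<\lambda_m$, then $x(t)\to x^*$ almost surely.*

*(b) If $\lambda\ge\lambda_m$ and $I$ is nondegenerate, then almost surely neither $x(t)$ nor $\bar x(t)$ has a limit.*

*(c) If, in case (b), $\lambda_m$ is not an eigenvalue of $B$, then almost surely some agent expresses $0$ or $1$ on a set of rounds of positive upper density.*

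Thus, with a common self-confidence $a$, linear extrapolation converges on a nondegenerate instance exactly when $a>1/4$. Part (c) applies even if all intrinsic opinions lie in $[0.49,0.51]$.

As $m$ ranges over $(0,\infty)$, $\lambda_m$ ranges over $(1/2,1)$. Theorems 1(c) and 2 therefore give the following answer to the Question.

**Corollary 1.** *For a nondegenerate instance the following are equivalent:*

1. *$\lambda\le1/2$;*
2. *$\bar x(T)\to x^*$ almost surely under every no-regret dynamics;*
3. *trend play converges almost surely for every $m$.*

The threshold also governs efficiency. Let $\mathrm{SC}(x)$ be the $\pi$-weighted sum of the expected costs at $x$. Up to a constant factor, this is the social cost of [BKO11] with node weights $a_i|N_i|/(1-a_i)$. Hence $\mathrm{SC}(x^*)\le\frac98\min\mathrm{SC}$ [BKO11, BGM13].

**Corollary 2.** *Fix $G$ with $n\ge3$, and fix $a$. If $\lambda<1/2$, every no-regret dynamics satisfies $\lim_T\frac1T\sum_{t\le T}\mathbf E\,\mathrm{SC}(x(t))\le\frac98\min\mathrm{SC}$. If $\lambda>1/2$, there is an $m$ such that, for every $k$ and a suitable $s$, trend play almost surely satisfies $\limsup_T\frac1T\sum_{t\le T}\mathrm{SC}(x(t))>k\min\mathrm{SC}$.*

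Above the threshold, then, fictitious play has a stabilizing property that does not come from its regret bound. Our last theorem shows that only part of the population needs this property.

The matrix $B$ is self-adjoint for $\langle u,v\rangle=\sum_i\pi_iu_iv_i$. Let $B_+$ be obtained from $B$ by replacing its negative eigenvalues by $0$. For $S\subseteq V$, let $\lambda(S)$ and $\lambda^+(S)$ be the maxima of $\langle w,Bw\rangle$ and $\langle w,B_+w\rangle$ over vectors $w$ supported on $S$ with $\|w\|\le1$.

**Theorem 3.** *Let the agents outside $S$ use fictitious play.*

*(a) If $\lambda^+(S)<1/2$, then $\frac1T\sum_{t\le T}\mathbf E\|x(t)-x^*\|^2\to0$, whichever no-regret algorithms the agents in $S$ use. If their regret is $O(\log T)$, this average is $O(T^{-2\gamma})$ for every $0<\gamma<\min\{1/2,\ 1-\lambda,\ 1-2\lambda^+(S)\}$.*

*(b) If $\lambda(S)>1/2$ and $x^*\in(0,1)^n$, the agents in $S$ have algorithms with regret $O(\log T)$ for which this average does not tend to $0$.*

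If the fictitious players form a vertex cover, then $\lambda(S)=0$. Since $B_+\preceq(B+\lambda I)/2$, we get $\lambda^+(S)\le\lambda/2$. So (a) applies on every network, with every $\gamma<\min(1/2,\rho)$. This approaches the exponent that [FKKS18] obtain when *everybody* uses fictitious play.

The two conditions in Theorem 3 do not coincide in general. However, $\lambda^+(S)-\lambda(S)$ is at most the absolute value of the least eigenvalue of $B$, so they nearly coincide on good expanders. On the complete graph with equal $a_i$, convergence is guaranteed if $|S|<n/(2\lambda)$ and can fail if $|S|>1+(n-1)/(2\lambda)$. This leaves at most one value of $|S|$ undecided.

Theorem 1 comes from an exact formula for the weighted sum of the regrets. The main difficulty in Theorem 2 is that the restriction to $[0,1]$ makes the dynamics nonlinear. We construct a global Lyapunov function that works all the way up to the linear stability threshold. For Theorem 3, we find a potential whose increases are paid for by the agents' regret.

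### 1.4 Related Work

The closest work is [FKKS18]. Its convergence theorems concern specific algorithms, as do the recent results of [CLL+26] for coevolutionary opinion games. Our game has a strictly convex weighted potential, so its only correlated equilibrium is $x^*$ [Ney97]. External regret leads only to coarse correlated equilibria [MV78], and its worst-case inefficiency is the price of total anarchy [BHLR08].

Two precedents for Theorem 1 should be stressed. First, after deleting the cost terms that do not depend on the agent's own opinion, our game is socially concave with weights $\pi$ when $\lambda\le1/2$. So (a) and (b) are quantitative, random-payoff versions of the argument of Even-Dar, Mansour and Nadav [EMN09]. Second, for two players, Gérard-Varet and Moulin [GM78] showed that local improvement by coarse correlation depends on comparing the product of the best-reply slopes with $1/4$. For $n=2$ this is our threshold. To our knowledge, the function $\Delta$ and Theorems 2 and 3 are new.

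It is known that no-regret play can be far from Nash play [VZ13, PGLM26]. The standard device is a script with a no-regret fallback. We use it for the tightness of Theorem 1 and for Theorem 3(b), but not for Theorem 2. Non-convergence of follow-the-regularized-leader in constrained optimization was recently shown in [APPS26]. Theorem 2 concerns a strictly convex potential, and locates the failure exactly on every network.

In the economics of least-squares learning, a feedback of $1/2$ is known to separate root-$t$ convergence from slower convergence [MS95]. The principle that extrapolating trends can destabilize an equilibrium appears in [Gra98]. Our regret bound is the usual one for online regression [AW01, Vov01]. Our Lyapunov function is inspired by the multiplier method of control theory [MR97], and Lemma 5 is an argument in the style of Pemantle [Pem90].

## 2 Preliminaries

### 2.1 Notation

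For any sequence $f$, let $\bar f(t)$ be the average of $f(1),\dots,f(t)$. The letters $c,C$ in estimates denote positive constants that may change from line to line.

Since $\pi_iB_{ij}=\pi_jB_{ji}$, the matrix $B$ is self-adjoint, with eigenvalues in $[-\lambda,\lambda]$. Let $h$ be its positive unit eigenvector. Then
$$\|Bu\|\le\lambda\|u\|,\qquad\langle h,Bu\rangle=\lambda\langle h,u\rangle.\tag{1}$$
Each $x_i^*$ is a convex combination of all the $s_j$ with positive coefficients. Hence $x^*\in(0,1)^n$ in a nondegenerate instance.

Let $y_i(t)=a_is_i+(1-a_i)x_{W_i^t}(t)\in[0,1]$ be the best response to the meeting of round $t$. Define $z$, $e$ and $\xi$ by
$$z(t)=x(t)-x^*,\qquad e(t)=y(t)-x^*=Bz(t)+\xi(t).$$
The vector $x(t)$ is determined by the earlier meetings. Given those meetings, the coordinates of $\xi(t)$ are independent, have mean $0$ and variance at most $1/4$, and lie in $[-1,1]$. Thus $\mathbf E\|\bar\xi(t)\|^2\le1/(4t)$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely
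$$\bar\xi(t)\to0,\qquad\frac1t\sum_{\tau\le t}(\tau/t)^m\xi(\tau)\to0,\qquad\frac1t\sum_{\tau\le t}z_i(\tau)\xi_i(\tau)\to0.\tag{2}$$

**Remark.** Consider a strongly connected directed graph with arbitrary positive meeting probabilities on its edges. Take $\pi_i\propto l_i/h_i$, where $l$ and $h$ are the left and right Perron vectors of $B$. Then (1) still holds, the inequality by Cauchy–Schwarz. The proofs of Theorems 1 and 2(b) use (1) but not self-adjointness. So these results, and the equivalence of 1 and 2 in Corollary 1, hold for such networks too.

### 2.2 No-Regret Algorithms

The cost $C_i^t(x)$ equals $(x-y_i(t))^2$ plus a term independent of $x$. So the regret of agent $i$ against the best fixed opinion is
$$\begin{aligned}\mathrm{Reg}_i(T)&=\sum_{t\le T}(x_i(t)-y_i(t))^2-\sum_{t\le T}(y_i(t)-\bar y_i(T))^2\\&=\sum_{t\le T}\big(z_i(t)^2-2z_i(t)e_i(t)\big)+T\,\bar e_i(T)^2.\end{aligned}\tag{3}$$

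As in [FKKS18], algorithms are deterministic. An algorithm *has regret at most* $R(T)\ge0$ if $\mathrm{Reg}_i(T)\le R(T)$ for all $T$ and all sequences of heard opinions.

Fictitious play is the rule $x_i(t+1)=\bar y_i(t)$. Its regret is at most $1+\ln T$, by the identity
$$\sum_{t\le T}(y_i(t)-\bar y_i(T))^2=\sum_{t=2}^T\Big(1-\frac1t\Big)(y_i(t)-\bar y_i(t-1))^2.\tag{4}$$
If time is cut into intervals, the total regret is at most the sum of the regrets on the intervals.

## 3 Convergence of Arbitrary No-Regret Dynamics

*Proof of Theorem 1.* Bars denote averages up to time $T$. Let $M_T=\frac2T\sum_{t\le T}\langle z(t),\xi(t)\rangle$. It has mean $0$, and it tends to $0$ almost surely by (2). Summing (3) with weights $\pi_i$ gives
$$\frac1T\sum_{t\le T}\langle z(t),(I-2B)z(t)\rangle+\|B\bar z+\bar\xi\|^2\le\frac{R(T)}T+M_T.\tag{5}$$
Taking expectations and using (1) proves (a).

Put $r=(I-B)\bar z$ and $\sigma^2=\frac1T\sum_{t\le T}\|z(t)-\bar z\|^2$. Write $z(t)=\bar z+(z(t)-\bar z)$ in (5), and use $\langle\bar z,(I-2B)\bar z\rangle+\|B\bar z\|^2=\|r\|^2$. This gives
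$$\|r\|^2+2\langle B\bar z,\bar\xi\rangle+\|\bar\xi\|^2\le(2\lambda-1)\sigma^2+\frac{R(T)}T+M_T.\tag{6}$$
If $\lambda\le1/2$, then $\|B\bar z\|\le\|\bar z\|/2\le\|r\|$, and so $\mathbf E(\|r\|-\|\bar\xi\|)^2\le R(T)/T$. By Minkowski's inequality, $(\mathbf E\|r\|^2)^{1/2}\le(\sqrt{R(T)}+1/2)/\sqrt T$. Since $\|\bar z\|\le2\|r\|$, this proves (b).

For (c), let $\chi(u)=1/4$ on $[0,1/4]$ and $\chi(u)=\sqrt u-u$ on $[1/4,1]$. This function is concave. The variance of $x_i$ over time is at most $\bar x_i(1-\bar x_i)$. This in turn is at most $\chi(\bar z_i^2)$, because $\max(\bar x_i,1-\bar x_i)\ge|\bar z_i|$. Jensen's inequality gives $\sigma^2\le\chi(\|\bar z\|^2)$.

Also $\|r\|\ge(1-\lambda)\|\bar z\|$. By (2) and (6), almost surely every limit point $D$ of $\|\bar z\|$ satisfies
$$(1-\lambda)^2D^2\le\max(2\lambda-1,0)\,\chi(D^2).\tag{7}$$
Equality holds in (7) at $D=\Delta(\lambda)$, and $\chi(D^2)/D^2$ is strictly decreasing on $(0,1]$. Hence $D\le\Delta(\lambda)$.

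For tightness, let $\lambda\ge1/2$ and $q=\max(1/2,\Delta(\lambda))$. Give every agent $a_i=1-\lambda$ and $s_i=s_0:=q-\Delta(\lambda)$, so that $x_i^*=s_0$. Let $b_t=\lfloor qt\rfloor-\lfloor q(t-1)\rfloor\in\{0,1\}$. Each agent expresses $b_t$ as long as she has heard $b_\tau$ in every earlier round $\tau$. Otherwise she switches permanently to a fresh run of fictitious play.

By (3), her regret after $T$ rounds in which she heard the script is
$$T\Big[(1-\lambda)^2(\bar b-s_0)^2-(2\lambda-1)\bar b(1-\bar b)\Big].$$
The bracket vanishes at $\bar b=q$, and $|\bar b-q|\le1/T$, so this regret is $O(1)$. The algorithm therefore has regret $O(\log T)$ on every sequence. If all agents use it, nobody switches, and $\|\bar x(T)-x^*\|\to\Delta(\lambda)$. ∎

At $\lambda=1/2$ these agents alternate between $0$ and $1$ forever. So convergence in the sense of (a) can fail at the threshold itself.

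## 4 Trend Play is No-Regret

Fix $m$, and put $p=m+1$ and $\mathbf 1=(1,1)^\top$. For a real sequence $f$, let $F_t(f)$ be the value at $t+1$ of the least-squares fit of $b+c\tau^m$ to $f(1),\dots,f(t)$. Under trend play, $x_i(t+1)$ is the projection of $F_t(y_i)=x_i^*+F_t(e_i)$ on $[0,1]$. Define
$$\Theta_t(f)=\Big(\frac1t\sum_{\tau\le t}f(\tau),\ \frac1t\sum_{\tau\le t}(\tau/t)^mf(\tau)\Big)^{\!\top}.$$
We apply $F_t$ and $\Theta_t$ to vector sequences coordinate by coordinate.

**Lemma 1.** *Let $\ell=\frac pm(-1,\,2m+1)$ and $J=\operatorname{diag}(1,p)$. There are $\ell_t=\ell+O(1/t)$ and $J_t=J+O(1/t)$, not depending on $f$, such that*
$$F_t(f)=\ell_t\Theta_t(f),\qquad\Theta_{t+1}(f)=\Theta_t(f)+\frac{f(t+1)\mathbf 1-J_t\Theta_t(f)}{t+1}.$$

*Proof.* Use the regressors $1$ and $(\tau/t)^m$. After division by $t$, the normal equations have right-hand side $\Theta_t(f)$ and matrix
$$\Gamma_t=\Gamma+O(1/t),\qquad\Gamma=\begin{pmatrix}1&1/p\\1/p&1/(2m+1)\end{pmatrix}.$$
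The matrix $\Gamma$ is invertible and $\ell\,\Gamma=\mathbf 1^\top$. The regressors at time $t+1$ equal $\mathbf 1+O(1/t)$, which gives the first formula. For the second, passing from $t$ to $t+1$ multiplies the two coordinates by $t/(t+1)$ and $(t/(t+1))^p$, and adds $f(t+1)/(t+1)$ to each. ∎

**Lemma 2.** *On every sequence of heard opinions, trend play satisfies*
$$\sum_{t\le T}C_i^t(x_i(t))\le\min_{b,c\in\mathbf R}\sum_{t\le T}C_i^t(b+ct^m)+2p\ln T+O_m(1).$$

*Proof.* Let $\mathrm{RSS}_t=\min_{b,c}\sum_{\tau\le t}(y_i(\tau)-b-c\tau^m)^2$. For $t\ge3$, the standard updating formula for least squares is
$$\mathrm{RSS}_t-\mathrm{RSS}_{t-1}=(1-k_t)\big(y_i(t)-F_{t-1}(y_i)\big)^2,$$
where $k_t=\frac1t\mathbf 1^\top\Gamma_t^{-1}\mathbf 1\in[0,1]$ is the leverage of the last observation. Since $\ell\mathbf 1=2p$, we have $k_t=2p/t+O(t^{-2})$.

The loss $(x_i(t)-y_i(t))^2$ is at most $1$ and at most $(y_i(t)-F_{t-1}(y_i))^2$. It is therefore at most $k_t+\mathrm{RSS}_t-\mathrm{RSS}_{t-1}$. Summing over $t$ finishes the proof. ∎

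## 5 The Exact Threshold of Trend Play

We use the following standard fact about stochastic approximation.

**Lemma 3** ([Ben99, Proposition 4.1 and Theorem 5.7])**.** *Let $H:\mathbf R^d\to\mathbf R^d$ be Lipschitz, and let $X_t$ be a bounded sequence with $X_{t+1}=X_t+(H(X_t)+o(1))/(t+1)$. Then the set $\Omega$ of limit points of $X_t$ is nonempty, compact and invariant. That is, the solution of $\dot X=H(X)$ through a point of $\Omega$ stays in $\Omega$ for all positive and negative times.*

Let $X_t=\Theta_t(z)$, viewed as a pair $(P,Q)\in\mathbf R^n\times\mathbf R^n$. Let $\phi(u)$ be the projection of $x^*+u$ on $[0,1]^n$, minus $x^*$. By Lemma 1 and (2), almost surely
$$z(t+1)=\phi\big(u(X_t)+o(1)\big),\qquad\text{where }u(P,Q)=\frac pmB\big((2m+1)Q-P\big).\tag{8}$$
So Lemma 3 applies almost surely, with the differential equation
$$\dot P=z-P,\qquad\dot Q=z-pQ,\qquad z=\phi(u(P,Q)).\tag{9}$$

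At a rest point we have $P=z$ and $Q=z/p$. Then $u=Bz$, and $\|z\|=\|\phi(Bz)\|\le\lambda\|z\|$. Hence the origin is the only rest point. By (8), $\Omega=\{0\}$ implies $x(t)\to x^*$.

Along a solution of (9), put $w=(P-Q)/m$. Then $\dot w=(pQ-P)/m$, so $(w,\dot w)$ is an invertible linear function of $(P,Q)$. Direct substitution gives
$$z=\ddot w+(p+1)\dot w+pw,\qquad u=pB(2\dot w+w).$$
The correction $g=z-u$ made by the projection therefore satisfies
$$g=\ddot w+K\dot w+Lw,\qquad K=2p(\lambda_mI-B),\qquad L=p(I-B)=\tfrac12(K+mI).\tag{10}$$

### 5.1 Proof of Theorem 2(a)

It suffices to prove the following lemma.

**Lemma 4.** *If $\lambda<\lambda_m$, the only nonempty compact invariant set of (9) is $\{0\}$.*

*Proof.* Along a solution, $z$, $g$ and $\ddot w$ are locally Lipschitz in time. When $g_i\ne0$, the projection is strictly active, so $z_i$ is locally constant. On the set of times where $g_i=0$, we have $\dot g_i=0$ almost everywhere. Therefore
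$$\langle\dot z,\,2\dot g+g\rangle=0\quad\text{almost everywhere.}\tag{11}$$
Write $w_k$ for the $k$-th derivative of $w$. The two factors in (11) are
$$\dot z=w_3+(p+1)w_2+pw_1,\qquad2\dot g+g=2w_3+(2K+I)w_2+(2L+K)w_1+Lw_0.$$

Let $\equiv$ denote equality up to the time derivative of a fixed quadratic form in $(w_0,w_1,w_2)$. For self-adjoint $A$ and indices at most $3$, the product rule gives
$$\langle w_{k+1},Aw_k\rangle\equiv0,\qquad\langle w_{k+2},Aw_k\rangle\equiv-\langle w_{k+1},Aw_{k+1}\rangle,\qquad\langle w_3,Aw_0\rangle\equiv0.$$
Expanding (11) with these rules and $2L=K+mI$, we obtain
$$\begin{aligned}\langle\dot z,2\dot g+g\rangle&\equiv2\|w_3\|^2+\langle w_2,(2pK-2mI)w_2\rangle+\langle w_1,(pK+mL)w_1\rangle\\&\equiv\tfrac12\|2w_3+mw_1\|^2+2p\langle w_2,Kw_2\rangle+\big(p+\tfrac m2\big)\langle w_1,Kw_1\rangle.\end{aligned}$$

The matrix $K$ is positive definite because $\lambda<\lambda_m$. Also, $w_0,w_1,w_2$ are continuous functions of $(P,Q)$. So there is a continuous function $\Phi(P,Q)$, locally Lipschitz along solutions, with $\dot\Phi\le-c\|\dot w\|^2$ almost everywhere. In particular, $\Phi$ never increases, and it is constant on a time interval only at a rest point.

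Let $\Omega$ be nonempty, compact and invariant. Then $\Phi$ is constant on the backward orbit of a maximizer of $\Phi$ in $\Omega$, and on the forward orbit of a minimizer. Both points are thus the origin. So $\Phi$ is constant on $\Omega$, and every point of $\Omega$ is a rest point. ∎

### 5.2 Proof of Theorem 2(b) and (c)

The next lemma is proved in Appendix A.

**Lemma 5.** *Let $M$ be a real $2\times2$ matrix with $\operatorname{tr}M\ge0$ and $\det M>0$, and let $A_t=I+M/(t+1)+O(t^{-2})$ be deterministic. Let $\zeta_t$ be martingale differences with $|\zeta_t|\le1$ and conditional variance at least $c_0>0$. If an adapted sequence satisfies*
$$\theta_{t+1}=A_t\theta_t+\frac{\zeta_{t+1}}{t+1}\mathbf 1\tag{12}$$
*for all $t\ge t_0$, where $t_0$ is fixed, then $\mathbf P[\theta_t\to0]=0$.*

**The equilibrium is almost surely not the limit.** Put $\eta(t)=\langle h,e(t)\rangle$, $\zeta_t=\langle h,\xi(t)\rangle$ and $\theta_t=\Theta_t(\eta)$. Then $|\zeta_t|\le1$, and the conditional variance of $\zeta_t$ is
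$$\sum_i\pi_i^2h_i^2(1-a_i)^2\operatorname{Var}_{j\in N_i}x_j(t).$$
By nondegeneracy, $x^*$ has a neighborhood $U\subset(0,1)^n$ such that this variance is at least some $c_0>0$ whenever $x(t)\in U$.

If $x(t+1)\in U$, the projection is inactive and $z(t+1)=F_t(e)$. By (1), $\eta(t+1)=\lambda F_t(\eta)+\zeta_{t+1}$. Lemma 1 then gives (12) with $A_t=I+(\lambda\mathbf 1\ell_t-J_t)/(t+1)$ and $M=\lambda\mathbf 1\ell-J$. Since $\ell\mathbf 1=2p$ and $\ell J^{-1}\mathbf 1=1$,
$$\operatorname{tr}M=2p(\lambda-\lambda_m)\ge0,\qquad\det M=p(1-\lambda)>0.$$

Fix $t_0\ge2$. For $t>t_0$, let $\tilde\zeta_t=\zeta_t$ if $x(t_0+1),\dots,x(t)$ all lie in $U$. Otherwise let $\tilde\zeta_t$ be a fresh uniformly random sign. The choice between the two cases is determined before the meetings of round $t$, so $\tilde\zeta$ satisfies the hypotheses of Lemma 5. Let $\tilde\theta$ solve (12) with noise $\tilde\zeta$ and $\tilde\theta_{t_0}=\theta_{t_0}$.

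Consider the event that $x(t)\in U$ for all $t>t_0$ and $x(t)\to x^*$. On this event $\tilde\theta_t=\theta_t$, and $\theta_t\to0$ almost surely by (2). By Lemma 5 the event has probability $0$. A union over $t_0$ gives $\mathbf P[x(t)\to x^*]=0$. Hence $\Omega\ne\{0\}$ almost surely.

**There is no other limit.** If $x(t)$ converges, so does $\bar x(t)$. If $\bar x(t)$ converges, then $P$ is constant on $\Omega$. Along a solution in $\Omega$, (9) then forces $z=P$. It also forces $Q=P/p$, since this is the only solution of $\dot Q=P-pQ$ that is bounded on $\mathbf R$. So $\Omega$ consists of rest points, and $\Omega=\{0\}$. This has probability $0$, which proves (b).

**The extremes are reached.** Suppose that $g=0$ at every point of $\Omega$. By (10), along a solution in $\Omega$, the component of $w$ in the eigenspace of an eigenvalue $\mu$ of $B$ satisfies
$$\ddot w+2p(\lambda_m-\mu)\dot w+p(1-\mu)w=0.$$
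Since $\mu\ne\lambda_m$ and $\mu<1$, no characteristic root lies on the imaginary axis. The only solution bounded on $\mathbf R$ is then $0$, which would give $\Omega=\{0\}$.

So almost surely there are $X\in\Omega$ and an agent $i$ with $x_i^*+u_i(X)\notin[0,1]$. This is an open condition on $X$. The sequence $X_t$ comes arbitrarily close to $X$ infinitely often, and it moves by $O(1/t)$ per round. By (8), for some $\delta>0$ and infinitely many $t$, agent $i$ expresses $0$ or $1$ in all rounds of $(t,(1+\delta)t]$. This proves (c). ∎

### 5.3 Proof of Corollary 2

The first statement follows from Theorem 1(a), since $\mathrm{SC}$ is Lipschitz on $[0,1]^n$.

For the second, choose $m$ such that $\lambda_m$ is smaller than $\lambda$ and is not an eigenvalue of $B$. Choose a nondegenerate $s$ with $|s_i-1/2|\le\delta\le1/4$ for all $i$. Then $|x_i^*-1/2|\le\delta$. The constant opinion $1/2$ shows that $\min\mathrm{SC}\le\delta^2$.

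By Theorem 2(c) and (8), almost surely $\limsup_t\max_i|u_i(X_t)|\ge1/4$. On the other hand, $|u_i(X_t)|\le\frac Ct\sum_{\tau\le t}\|z(\tau)\|$. Hence $\limsup_T\frac1T\sum_{t\le T}\|z(t)\|^2\ge c$, where $c$ depends only on $G$, $a$ and $m$. Finally,
$$\mathrm{SC}(x)\ge\rho\|x-s\|^2\ge\rho\big(\tfrac12\|x-x^*\|^2-4\delta^2\big).$$
Taking $\delta$ small enough proves the claim. ∎

## 6 Fictitious Players Stabilize the Network

Write $B=B_+-B_-$ and $|B|=B_++B_-$. Our potential is
$$\Psi(f)=\langle f,|B|(I-B)f\rangle\ge0.$$

**Lemma 6.** *Suppose that $\varepsilon=\min\{1-\lambda,\,1-2\lambda^+(S)\}$ is positive. Let $w$ be supported on $S$, let $f\in\mathbf R^n$, and let $r=(I-B)f$. Then*
$$D(w,f):=\|w\|^2-2\langle w,B(w-r)\rangle-2\langle r,|B|(w-r)\rangle\ \ge\ \max\{\varepsilon\|w\|^2,\ 2\varepsilon\Psi(f)\}.$$

*Proof.* Separating the terms in $B_+$ and $B_-$ gives
$$\begin{aligned}D(w,f)&=\|w\|^2-2\langle w,B_+w\rangle+2\langle r,B_+r\rangle+2\langle w-r,B_-(w-r)\rangle\\&\ge\varepsilon\|w\|^2+2\langle r,B_+r\rangle+2\langle w-r,B_-(w-r)\rangle.\end{aligned}$$
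This proves the first bound.

For the second, expand the last line in an orthonormal eigenbasis of $B$. Consider one basis vector, with eigenvalue $\mu$, and let $\hat w,\hat r$ be the coordinates of $w,r$ along it. Its contribution to $\Psi(f)$ is $|\mu|\hat r^2/(1-\mu)$.

If $\mu\ge0$, its contribution to the last line is at least $2\mu\hat r^2$. This suffices because $1-\mu\ge\varepsilon$. If $\mu=-\nu<0$, its contribution is
$$\varepsilon\hat w^2+2\nu(\hat w-\hat r)^2\ge\frac{2\varepsilon\nu}{\varepsilon+2\nu}\hat r^2\ge2\varepsilon\frac{\nu}{1+\nu}\hat r^2,$$
where we used $\varepsilon+\nu\le1$. ∎

### 6.1 Proof of Theorem 3(a)

Let $R(T)=o(T)$ bound the regret of all agents, and fix $0<\gamma<\min(1/2,\varepsilon)$. The constants below depend only on $\gamma$ and $\varepsilon$.

In round $t\ge2$, let bars denote averages up to time $t-1$, and put
$$w=x(t)-\bar y=z(t)-B\bar z-\bar\xi,\qquad r=(I-B)\bar z.$$
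The vector $w$ is the deviation from fictitious play, so it is supported on $S$. Note that $z(t)-\bar z=w-r+\bar\xi$.

By (3) and (4),
$$\mathrm{Reg}_i(T)\ge\sum_{t=2}^T\big[(x_i(t)-y_i(t))^2-(\bar y_i-y_i(t))^2\big]=\sum_{t=2}^T\big[w_i^2-2w_i(y_i(t)-\bar y_i)\big].$$
Given the earlier meetings, $y(t)-\bar y$ has mean $B(w-r)-(I-B)\bar\xi$. Hence, for every $T$,
$$\sum_{t=2}^Tq_t\le R(T),\qquad q_t:=\mathbf E\big[\|w\|^2-2\langle w,B(w-r)\rangle+2\langle w,(I-B)\bar\xi\rangle\big].\tag{13}$$

Let $\psi_t=\mathbf E\,\Psi(\bar z(t))\in[0,2]$. Since $\bar z(t)=\bar z+(z(t)-\bar z)/t$,
$$t(\psi_t-\psi_{t-1})=2\,\mathbf E\langle r,|B|(w-r+\bar\xi)\rangle+O(1/t).$$
Subtracting this from $q_t$ gives
$$q_t-t(\psi_t-\psi_{t-1})=\mathbf E\big[D(w,\bar z)+2\langle(I-B)w-|B|r,\bar\xi\rangle\big]+O(1/t).$$

Because $\gamma<\varepsilon$, a convex combination of the bounds in Lemma 6 gives
$$D(w,\bar z)\ge2\gamma\Psi(\bar z)+c\big(\|w\|^2+\Psi(\bar z)\big).$$
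Expansion in the eigenbasis shows that $\||B|r\|^2$ and $\|B\bar z\|^2$ are at most $C\Psi(\bar z)$. By Young's inequality, the term containing $\bar\xi$ is therefore at least $-\frac c2(\|w\|^2+\Psi(\bar z))-C\|\bar\xi\|^2$. Also $\|z(t)\|^2\le C(\|w\|^2+\Psi(\bar z)+\|\bar\xi\|^2)$. Using $\mathbf E\|\bar\xi\|^2\le1/t$, we conclude that
$$t\psi_t-(t-2\gamma)\psi_{t-1}+c\,\mathbf E\|z(t)\|^2\le q_t+C/t.$$

Multiply by $t^{2\gamma-1}$ and sum over $t$. We have $(t-2\gamma)t^{2\gamma-1}=(t-1)^{2\gamma}+O(t^{2\gamma-2})$ and $\sum_tt^{2\gamma-2}<\infty$. So the terms in $\psi$ telescope up to a bounded error, and
$$c\sum_{t\le T}t^{2\gamma-1}\mathbf E\|z(t)\|^2\le C+\sum_{t=2}^Tt^{2\gamma-1}q_t\le C+T^{2\gamma-1}R(T)+\sum_{t\le T}t^{2\gamma-2}R(t).$$
The last step is summation by parts, using (13). Since $t^{2\gamma-1}\ge T^{2\gamma-1}$ for $t\le T$,
$$\frac1T\sum_{t\le T}\mathbf E\|z(t)\|^2\le C\,\frac{R(T)}T+\frac{C}{T^{2\gamma}}\Big(1+\sum_{t\le T}t^{2\gamma-2}R(t)\Big).$$
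The right side tends to $0$ when $R(t)=o(t)$. It is $O(T^{-2\gamma})$ when $R(t)=O(\log t)$. ∎

### 6.2 Proof of Theorem 3(b)

The principal submatrix of $B$ on $S$ has a nonnegative eigenvector $v$ with eigenvalue $\lambda(S)$. Extend $v$ by zeros, and let $S'$ be its support. Choose $\delta>0$ with $x^*\pm\delta v\in[0,1]^n$.

First consider the process in which each $i\in S'$ expresses $x_i^*+(-1)^t\delta v_i$, and all other agents use fictitious play. Let $\beta=\max_j\limsup_t|\bar z_j(t)|$. For $j\in S'$ we have $\bar z_j(t)\to0$. For $j\notin S'$ we have, almost surely, $z_j(t+1)=(B\bar z(t))_j+o(1)$, and so $\limsup_t|z_j(t)|\le(1-\rho)\beta$. It follows that $\beta=0$ and $z(t)=(-1)^t\delta v+o(1)$.

By (2) and (3), for each $i\in S'$,
$$\mathrm{Reg}_i(T)/T\to\delta^2v_i^2\,(1-2\lambda(S))<0\quad\text{almost surely.}$$
So there is a constant $k$ such that, with probability at least $1/2$, no agent of $S'$ ever has regret above $k$.

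Now let each agent of $S'$ alternate as above until her regret first exceeds $k$, and then start a fresh run of fictitious play. This algorithm has regret at most $k+2+\ln T$ on every sequence. With probability at least $1/2$ nobody switches, and then $\|z(t)\|\to\delta\|v\|>0$. ∎

## References

[APPS26] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.

[AW01] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

[Ben99] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1999.

[BGM13] K. Bhawalkar, S. Gollapudi, and K. Munagala. Coevolutionary opinion formation games. In *STOC*, 2013.

[BHLR08] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. In *STOC*, 2008.

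[BKO11] D. Bindel, J. Kleinberg, and S. Oren. How bad is forming your own opinion? In *FOCS*, 2011.

[CLL+26] P.-A. Chen, C.-J. Lu, C.-C. Lin, J. Shi, and C.-C. Hung. Dynamics and convergences for Markov coevolutionary opinion formation games in dynamic social networks. arXiv:2607.05580, 2026.

[EMN09] E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. In *STOC*, 2009.

[FJ90] N. Friedkin and E. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15, 1990.

[FKKS18] D. Fotakis, V. Kandiros, V. Kontonis, and S. Skoulakis. Fictitious play in opinion formation games with random payoffs. Manuscript, 2018. See also their *Opinion dynamics with limited information*, WINE 2018.

[GM78] L.-A. Gérard-Varet and H. Moulin. Correlation and duopoly. *Journal of Economic Theory*, 19, 1978.

[Gra98] J.-M. Grandmont. Expectations formation and stability of large socioeconomic systems. *Econometrica*, 66, 1998.

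[MR97] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42, 1997.

[MS95] A. Marcet and T. Sargent. Speed of convergence of recursive least squares: learning with autoregressive moving-average perceptions. In *Learning and Rationality in Economics*, 1995.

[MV78] H. Moulin and J.-P. Vial. Strategically zero-sum games. *International Journal of Game Theory*, 7, 1978.

[Ney97] A. Neyman. Correlated equilibrium and potential games. *International Journal of Game Theory*, 26, 1997.

[Pem90] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

[PGLM26] G. Piliouras, I. Gemp, S. Liu, and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.

[Vov01] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

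[VZ13] Y. Viossat and A. Zapechelnyuk. No-regret dynamics and fictitious play. *Journal of Economic Theory*, 148, 2013.

## A Proof of Lemma 5

The eigenvalues of $M$ either both have positive real part, or are distinct and purely imaginary. In both cases there is an inner product on $\mathbf R^2$, with norm $|\cdot|$, such that $(\theta,M\theta)\ge0$ for all $\theta$. In the first case this is Lyapunov's theorem. In the second, $M$ is similar to a skew-symmetric matrix. It follows that $|A_t\theta|\ge(1-Ct^{-2})|\theta|$.

Put $\Pi_{t,T}=A_{T-1}\cdots A_t$. For all large $t$, with $C$ independent of $t$, the operator norms satisfy
$$|\Pi_{t,T}^{-1}|\le C\quad(T\ge t),\qquad\qquad|\Pi_{t,T}|\le C\quad(t\le T\le2t).$$
Fix such a $t\ge t_0$, and let $\mathbf E_t$ and $\mathbf P_t$ denote conditioning on the history up to time $t$. By (12),
$$\Pi_{t,T}^{-1}\theta_T=\theta_t+\sum_{\tau=t+1}^T\frac{\zeta_\tau}{\tau}\,\Pi_{t,\tau}^{-1}\mathbf 1.$$

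The sum is a martingale with increments bounded by $C/\tau$. It converges almost surely and in $L^4$ to some $Y$ with $\mathbf E_tY=0$, and Burkholder's inequality gives $\mathbf E_t|Y|^4\le C/t^2$. For $t<\tau\le2t$ we have $|\Pi_{t,\tau}^{-1}\mathbf 1|\ge c$, so the lower bound on the variances gives $\mathbf E_t|Y|^2\ge c/t$.

Let $N=\theta_t+Y$. By Cauchy–Schwarz,
$$\mathbf P_t[N\ne0]\ge\frac{(\mathbf E_t|N|^2)^2}{\mathbf E_t|N|^4}\ge\frac{(|\theta_t|^2+c/t)^2}{8(|\theta_t|^4+C/t^2)}\ge c',$$
where $c'>0$ depends on neither $t$ nor $\theta_t$.

If $\theta_T\to0$, then $N=\lim_T\Pi_{t,T}^{-1}\theta_T=0$. Hence $\mathbf P_t[\theta_T\to0]\le1-c'$ for all large $t$. By Lévy's zero–one law, these conditional probabilities converge almost surely to the indicator of the event $\{\theta_T\to0\}$. That event therefore has probability $0$. ∎
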